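# An Optimal Aggregating Strategy for Posted-Price Auctions with Expert Advice

Claude

*Autonomous unpublished manuscript*

**Abstract.** An auctioneer sells a digital good by posting one price to each arriving bidder, and learns only whether the bidder buys. Values lie in $[0,h]$, and $N$ experts recommend arbitrary prices. We determine exactly the pairs $(c,a)$ for which, for every $N$ and against an adaptive adversary, the expected profit can be kept above $c$ times that of each expert, minus $a\ln N$. The boundary is the value of a concave water-filling problem, and a posted-price form of Vovk's Aggregating Strategy attains it. We also obtain two sharp constants, which hold for oblivious adversaries as well. As $\varepsilon\to0$, the best $a$ for $c=1-\varepsilon$ is $(8/9+o(1))h/\varepsilon^2$. For $T$ bidders, the minimax regret is $(0.6146\ldots+o(1))\,hT^{2/3}\ln^{1/3}(N/T^{1/3})$, provided that $\ln\ln T\ll\ln(N/T^{1/3})\ll T$.

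## 1 Introduction

We study the online sale of a digital good [2] in its posted-price form [4,13]. Bidders come one by one, and each accepts or refuses a single price without disclosing a value. The auctioneer is advised by $N$ experts, which may be fixed prices, rules based on bidder attributes, or other pricing algorithms.

**Definition 1 (Posted-Price Auction $A$).** *In each trial $t=1,\ldots,T$:*

1. *Receive the advice $x_{1,t},\ldots,x_{N,t}\in(0,h]$.*
2. *Post a possibly random price $r_t\in(0,h]$.*
3. *Learn only whether $r_t\le m_t$, where $m_t\in[0,h]$ is the bidder's value.*

*The auction earns $G_{A,T}=\sum_t r_t\mathbf 1[r_t\le m_t]$. Expert $i$ earns $G_{i,T}=\sum_t x_{i,t}\mathbf 1[x_{i,t}\le m_t]$.*

An *oblivious* adversary fixes the advice, the values and $T$ in advance. An *adaptive* adversary may use the earlier prices to choose the next advice and value, and to decide when to close the auction, with $T$ bounded. A pair $(c,a)$ of positive numbers is *achievable* if, for every $N$, some auction satisfies

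$$E[G_{A,T}]\ge c\,E[G_{i,T}]-a\ln N\qquad(1\le i\le N)\tag{1}$$

against every adaptive adversary.

Vovk [17] determined the best bounds of this form for loss games with full information. Harada, Takimoto and Maruoka [10] brought his Aggregating Strategy to auctions in which the values are revealed. Using the dependence among the rewards of different prices, they computed the ratio of the resulting algorithm exactly. Their algorithm needs the value $m_t$ to update its weights, so it does not apply to posted prices.

For posted prices, earlier bounds give orders of magnitude. Let OPT be the profit of the best fixed price, with values in $[1,h]$. Blum, Kumar, Rudra and Wu [4] obtain

$$E[G_{A,T}]\ge(1-\varepsilon)\mathrm{OPT}-O(\varepsilon^{-2}h\log h\log\log h).$$

Blum and Hartline [3] obtain the additive term $O(\varepsilon^{-3}h\log\log h)$, and Bubeck et al. [6] give a term that scales with the best price. Kleinberg and Leighton [13] show that the regret is $hT^{2/3}$ up to logarithmic factors. For general experts, one can round the advice to a grid and run a bandit algorithm [1,12]. Recent work obtains faster rates with richer feedback [9,20]; we keep to one price per bidder.

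In this paper we find the exact trade-off. For a measurable $z\ge0$ on $(0,\infty)$, let

$$P_z(s)=\inf\Big\{\int_0^s z(u)\big(e^{k(u)}-1\big)\,du\;:\;k\ge0\text{ bounded},\ \int_0^s k\ge1\Big\}.$$

This is the classical water-filling problem for parallel channels with noise levels $z$ [8]. Define

$$C(\eta)=\sup_{z\ge0,\ \int z\le1}\ \int_0^\infty\min\{\eta,\ \ln(1+P_z(s))\}\,ds.\tag{2}$$

The objective is concave in $z$, because $P_z(s)$ is an infimum of linear functions. Our main result (Theorem 2) is that

$$(c,a)\text{ is achievable}\iff c\cdot C(h/a)\le1.$$

The boundary is attained by an algorithm that solves one convex program per bidder. We call it the Aggregating Algorithm for Posted prices (AAP).

We then show that the best $a$ for $c=1-\varepsilon$ is $(8/9+o(1))h/\varepsilon^2$ (Theorem 3). For a known horizon $T$ with $\ln\ln T\ll\ln(N/T^{1/3})\ll T$, we show that the minimax regret is

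$$(\gamma+o(1))\,h\,T^{2/3}\big(\ln(N/T^{1/3})\big)^{1/3},\qquad\gamma=0.6146\ldots$$

(Theorem 4). This range includes $N=T^\beta$ for every $\beta>1/3$. Both constants are the same for oblivious and adaptive adversaries. To our knowledge, neither the trade-off nor the constants were known. As in Vovk's theorem, the lower bounds use experts whose advice changes over time.

Several of our tools come from earlier work. Charging regret to information is due to Russo and Van Roy [16], and the minimax step in Theorem 4 follows Lattimore and György [15] and Xu and Zeevi [19]. Lattimore [14] shows that this approach determines the exponent of the regret. Replacing $\ln N$ by a smaller logarithm through a change of potential follows Kale [12]. Hiding one good expert among random ones is the method of Ito [11] and of Chase, Ito and Mehalel [7], who get bandit bounds up to constant factors. We analyze it in the manner of Wolfowitz's strong converse [18]. Perturbing an equal-revenue demand curve goes back to [13]. The new steps are the reduction of the pricing problem to (2) and its sharp analysis over a continuum of prices.

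## 2 The Game for Posted-Price Auction

This section describes the adversaries used in all our lower bounds.

A *market* consists of a set $B\subset(0,h]$ of $K$ prices containing $h$, a probability vector $q$ on $B$, and a distribution of values on $B\cup\{0\}$ for each $x$ in the support of $q$. We describe that distribution by its demand curve $S_x(p)=\Pr[m\ge p]$. Every nonincreasing map from $B$ to $[0,1]$ is such a curve. Put

$$S(p)=\sum_xq(x)S_x(p),\qquad D_x(p)=\mathrm{kl}(S_x(p)\,\|\,S(p)),\qquad I(p)=\sum_xq(x)D_x(p),$$

$$U=\sum_xq(x)\,xS_x(x),\qquad\sigma=\max_{p,x,x'}p\,(S_x(p)-S_{x'}(p)).$$

Here kl is the Kullback–Leibler divergence between Bernoulli distributions. Thus $I(p)\le\ln2$ is the information about $x$ in the answer to price $p$.

In the *planted game*, a secret expert $J$ is drawn uniformly. All pieces of advice are drawn independently from $q$, and $m_t$ is drawn from the demand curve indexed by $x_{J,t}$. Expert $J$ earns $U$ per trial in expectation. We may assume that the auction posts prices in $B$, since rounding a price up to $B$ preserves the answer and does not reduce the profit.

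The next lemma says that the advice is almost useless until the auction has collected enough information.

**Lemma 1.** *Fix $\theta>0$. Consider a sequence of planted games with parameters $H\to\infty$, $Q\ge1$ and $\bar T$, such that:*

- *(a) the ratios $S_x(p)/S(p)$ and $(1-S_x(p))/(1-S(p))$ are bounded by a constant, where $0/0=1$;*
- *(b) $I(p)=O(H/\bar T)$ and $D_x(p)\le QH/\bar T$ for all $x,p$;*
- *(c) $\ln N\ge(1+\theta)H+\ln(Q\ln(3K))$;*
- *(d) the game closes after $T\le\bar T$ trials, by a rule depending only on the prices posted so far, and $\sum_{t\le T}I(r_t)\le H$ always holds.*

*Then, uniformly over auctions and over $c$,*

$$E[cG_{J,T}-G_{A,T}]\ge E\sum_{t\le T}\big(cU-r_tS(r_t)\big)-o(\sigma\bar T).$$

*Proof.* By conditioning on its random seed, assume that the auction is deterministic. Let $\mathcal F_t$ be generated by the advice and answers before trial $t$, and let $v_{i,t}=\Pr[J=i\mid\mathcal F_t]$. Let $\mathcal G_t$ be generated by $\mathcal F_t$, $J$ and $r_t$. Put

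$$\beta=e^{-\theta H/8},\qquad\delta=\beta^2/(Q\ln(3K)).$$

Let $\tau$ be the first $t\le T$ with $v_{J,t}>\delta$, or $T+1$ if there is none.

*Step 1: before $\tau$, the price is nearly independent of the advice of $J$.* Let $0\le F(p,x)\le F_{\max}$ and $\bar F(p)=\sum_xq(x)F(p,x)$. We claim that

$$E\Big[\mathbf 1[t<\tau]\big(E[F(r_t,x_{J,t})\mid\mathcal G_t]-\bar F(r_t)\big)_+\Big]\le\beta\Big(\max_p\bar F(p)+\frac{F_{\max}}Q\Big).\tag{3}$$

Condition on $\mathcal F_t$, with $t\le T$. The current advice and $r_t$ are then independent of $J$. Let $A_p$ be the set of $i$ such that $v_{i,t}\le\delta$ and $E[\mathbf 1[r_t=p](F(p,x_{i,t})-\bar F(p))]>0$. Put

$$Y_p=\sum_{i\in A_p}v_{i,t}\big(F(p,x_{i,t})-\bar F(p)\big).$$

The conditional value of the left side of (3) is at most $E[Y_{r_t}]\le E[\max_pY_p]$.

Take $u=\beta/(\delta F_{\max})$. The terms of $Y_p$ are independent, and $e^w\le1+(1+\beta)w$ on $[0,\beta]$. Hence $E[e^{uY_p}]\le e^{u\beta\bar F(p)}$. It follows that $E[\max_pY_p]\le\beta\max_p\bar F(p)+(\ln K)/u$, which gives (3).

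*Step 2: $\Pr[\tau\le T]=o(1)$.* Let $\ell_{i,t}$ be the probability of the observed answer under $S_{x_{i,t}}(r_t)$, divided by its probability under $S(r_t)$. By Bayes' rule,

$$v_{i,t}=\frac{\prod_{s<t}\ell_{i,s}}{NZ_t},\qquad Z_t=\frac1N\sum_i\prod_{s<t}\ell_{i,s}.$$

The ratio $Z_{t+1}/Z_t$ is the true probability of the answer, given the auction's observations, divided by its probability under $S(r_t)$. So $1/Z_t$ is a nonnegative supermartingale starting at 1. With probability $1-o(1)$ it stays below $e^{\theta H/4}$.

Let $\mu_t=E[\ln\ell_{J,t}\mid\mathcal G_t]=E[D_{x_{J,t}}(r_t)\mid\mathcal G_t]$. Apply (3) to $F(p,x)=D_x(p)$, and use (b) and (d). This gives

$$E\Big(\sum_{t<\tau}\mu_t-H\Big)_+=O(\beta H).$$

For $u>0$ we have $u\ln^2u\le(2+(\ln u)_+)(u\ln u-u+1)$. To check this, write $u=e^w$. For $w\ge0$, compare power series. For $w<0$, it reads $2-2w+w^2\le2e^{-w}$.

By (a), therefore, $E[\ln^2\ell_{J,t}\mid\mathcal G_t]=O(\mu_t)$. The stopped martingale $\sum_{t<\tau}(\ln\ell_{J,t}-\mu_t)$ thus has variance $O(H)$. By the inequalities of Markov and Chebyshev, $\sum_{t<\tau}\ln\ell_{J,t}\le(1+\theta/4)H$ with probability $1-o(1)$.

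When both events hold, (c) gives $v_{J,\tau}\le e^{(1+\theta/2)H}/N<\delta$. Hence $\tau=T+1$.

*Step 3: the profit.* Apply (3) to $F(p,x)=p(S_x(p)-\min_{x'}S_{x'}(p))\in[0,\sigma]$, and bound the excess by $\sigma$ in trials $t\ge\tau$. We get

$$E[G_{A,T}]\le E\sum_{t\le T}r_tS(r_t)+\sigma\bar T\big(2\beta+\Pr[\tau\le T]\big).$$

Finally, $E[G_{J,T}]=U\,E[T]$, because the event $t\le T$ is determined before trial $t$. □

By averaging, some fixed choice of the expert, the advice and the values does at least as well for the adversary. Only the closing time then depends on the prices. If $T$ is constant, this adversary is oblivious.

## 3 The Aggregating Algorithm for Posted Prices

The AAP has a parameter $a>0$ and keeps positive weights $v_{i,t}$ that sum to 1. In a given trial, let $b(1)>\cdots>b(K)$ be the distinct advised prices. Let $q(n)$ be the total weight of the experts who advise $b(n)$.

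The algorithm cannot see the experts' rewards, so it gives them *credits* instead. After a sale at $b(j)$, it may use any credit vector in

$$O_j=\Big\{g\in[0,\infty)^K:\ g(n)=0\text{ for }n>j,\quad\sum_nq(n)e^{g(n)/a}\le e^{b(j)/a}\Big\}.$$

The first condition restricts credit to experts whose price is at least the posted one. The second says that the sale pays for the rise in Vovk's potential. Each $O_j$ is compact and convex.

In each trial the AAP does the following.

1. Find a probability vector $\pi$ and vectors $g_j\in O_j$ that maximize
$$\min_n\frac{\sum_j\pi(j)g_j(n)}{b(n)}.\tag{4}$$
2. Post $b(j)$ with probability $\pi(j)$.
3. After a sale, multiply the weight of each expert who advised $b(n)$ by $e^{g_j(n)/a}$, and normalize. After a refusal, keep the weights.

Step 1 is a convex program in the $O(K^2)$ variables $\pi(j)$ and $\pi(j)g_j(n)$. The algorithm needs neither $h$ nor $T$.

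**Theorem 1.** *If the maximum of (4) is at least $c$ in every trial, then against every adaptive adversary and for every $i$,*

$$E[G_{\mathrm{AAP},T}]\ge c\,E[G_{i,T}]-a\ln(1/v_{i,1}).$$

*Proof.* Let $\hat G_{i,t}$ be the total credit of expert $i$ after $t$ trials. The potential $a\ln\sum_iv_{i,1}e^{\hat G_{i,t}/a}$ starts at 0. In each trial it rises by at most the profit of that trial. Hence, on every run,

$$G_{\mathrm{AAP},T}\ge\hat G_{i,T}-a\ln(1/v_{i,1}).$$

Suppose that expert $i$ advises $b(n)\le m_t$. Every price $b(j)$ with $g_j(n)>0$ is at most $b(n)$, so it sells. The expected credit of $i$ is therefore $\sum_j\pi(j)g_j(n)\ge c\,b(n)$. If $b(n)>m_t$, the expert earns 0 and its credit is nonnegative. Summing over trials gives $E[\hat G_{i,T}]\ge cE[G_{i,T}]$. □

## 4 The Performance Bound of the AAP and Its Optimality

We now show that the worst-case value of (4) is $1/C(h/a)$, and that no auction does better. We first turn a function $z$ in (2) into a market.

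**Lemma 2.** *If $c\,C(h/a)>1$, then some market satisfies $cU>pS(p)+aI(p)$ for all $p\in B$.*

*Proof.* Measure money in units of $a$, so that $a=1$ and $h=\eta$. Choose $z$ such that $f(s)=\min\{\eta,\ln(1+P_z(s))\}$ has $c\int f>1$. The function $f$ is bounded and nonincreasing. So there are $d>0$ and prices $b(1)>\cdots>b(K)>0$ with

$$b(j)<f(jd),\qquad c\,d\sum_jb(j)>1.$$

The integral of $z$ over each interval $((n-1)d,nd]$, $n\le K$, is positive, since otherwise $P_z(Kd)=0$. Choose a probability vector $q$ with $q(n)$ at least that integral, and put $y(n)=d/q(n)$.

For $g\in O_j$, let $k$ equal $g(n)$ on the $n$th interval. Then

$$\int_0^{jd}z(e^k-1)\le e^{b(j)}-1<P_z(jd).$$

This forces $\int k<1$. In other words,

$$\sum_nq(n)y(n)g(n)<1\qquad\text{for all }g\in O_j.\tag{5}$$

Define $s_j>0$ by

$$\sum_{n\le j}q(n)\big(y(n)/s_j-1\big)_+=e^{b(j)}-1.$$

As $j$ grows, the sum gains terms and the right side falls, so $s_j$ increases. Therefore

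$$Y_n(j)=\max\{s_j,\ y(n)\mathbf 1[n\le j]\}$$

is nondecreasing in $j$. Its mean under $q$ is $Y(j)=s_je^{b(j)}$. The vector $g(n)=\ln(Y_n(j)/s_j)$ thus lies in $O_j$, and it is positive only where $Y_n(j)=y(n)$. By (5),

$$b(j)Y(j)+\sum_nq(n)Y_n(j)\ln\frac{Y_n(j)}{Y(j)}=\sum_nq(n)y(n)g(n)<1.$$

For small $\lambda>0$, give the advice $b(n)$ probability $q(n)$ and the demand curve $S_{b(n)}(b(j))=\lambda Y_n(j)$. Add the price $h$, with zero probability and zero demand. Refusals contribute $O(\lambda^2)$ to $I(p)$, so $pS(p)+I(p)\le\lambda+O(\lambda^2)$ at every price. On the other hand, $cU\ge\lambda\,c\,d\sum_jb(j)$. Taking $\lambda$ small proves the lemma. □

**Theorem 2.** *The pair $(c,a)$ is achievable if and only if $c\,C(h/a)\le1$. The AAP with uniform initial weights achieves every such pair.*

*Proof. Sufficiency.* Again let $a=1$ and $h=\eta$. The vectors $\sum_j\pi(j)g_j$ form the convex hull of the sets $O_j$. By the minimax theorem, the maximum of (4) equals

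$$\min_{y\ge0,\ y\ne0}\frac{W(y)}{\sum_nq(n)y(n)b(n)},\qquad W(y)=\max_j\max_{g\in O_j}\sum_nq(n)y(n)g(n).$$

By homogeneity and Theorem 1, it suffices to show that $W(y)<1$ implies $\sum_nq(n)y(n)b(n)\le C(\eta)$.

Starting at 0, lay out consecutive intervals of lengths $q(1)y(1),\ldots,q(K)y(K)$. Let $z=1/y(n)$ on the $n$th interval, and let $z=0$ after the last one. Then $\int z\le1$.

Take $s$ in the $j$th interval, and a bounded $k\ge0$ supported on $[0,s]$ with $\int k\ge1$. Let $g(n)$ be the average of $k$ over the $n$th interval, or 0 if that interval is empty. Then $\sum_nq(n)y(n)g(n)\ge1$, so $g\notin O_j$. Since $g$ vanishes beyond $j$, it must violate the second condition of $O_j$. By Jensen's inequality,

$$\int_0^sz(e^k-1)\ge\sum_nq(n)\big(e^{g(n)}-1\big)>e^{b(j)}-1.$$

So the integrand of (2) is at least $b(j)$ on the $j$th interval. Integrating gives the required bound.

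*Necessity.* Suppose that $c\,C(h/a)>1$, and take the market of Lemma 2. There are $a'>a$ and $d>0$ such that

$$cU-pS(p)\ge\max\{a'I(p),\,d\}\qquad(p\in B).$$

Choose $\theta>0$ with $a'/(1+2\theta)>a$. Put $H=(\ln N)/(1+2\theta)$ and $\bar T=\lceil a'H/d\rceil$. Close the planted game after $\bar T$ trials, or as soon as $\sum_tI(r_t)>H-1$. In either case,

$$\sum_{t\le T}\big(cU-r_tS(r_t)\big)\ge a'(H-1).$$

The market is fixed, so Lemma 1 applies as $N\to\infty$, with $Q$ constant. It gives $E[cG_{J,T}-G_{A,T}]\ge(a'-o(1))H$. This exceeds $a\ln N$ for large $N$. □

## 5 The Sharp Constants

In this section we scale money so that $h=1$, except in the statements of the theorems. Put

$$\psi(R)=\int_R^1(1-R/p)\,dp=1-R+R\ln R\qquad(0\le R\le1),$$

and $\psi(R)=0$ for $R>1$. The next two lemmas determine how far the experts can be ahead of a profit level $R$ in one trial.

**Lemma 3.** *Consider finitely many triples $(q_i,x_i,y_i)$ with $q_i\ge0$, $\sum_iq_i\le1$, $x_i\in(0,1]$ and $y_i\in[0,1]$. Let $R\ge0$. Suppose that for each $p\in\{x_i\}$ there is $S(p)\in[0,1]$ with*

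$$pS(p)+a\sum_{i:\,x_i\ge p}q_i\max_{0\le k\le1}\Big[ky_i-\ln\big(1+S(p)(e^k-1)\big)\Big]\le R.\tag{6}$$

*Then, as $a\to\infty$ and with an absolute implied constant,*

$$\sum_iq_i(x_iy_i-R)_+\le\frac R{\sqrt a}\Big(\frac23\sqrt{2\psi(R)}+O(a^{-1/16})\Big).$$

*Proof.* The left side vanishes if $R=0$ or $R\ge1$, so let $0<R<1$. Discard the triples with $x_iy_i\le R$. This preserves (6), whose terms are nonnegative. Put

$$\theta=a^{-1/8},\qquad M=\lceil a^{1/8}\rceil,\qquad A=\sqrt{2\psi(R)+4\theta}.$$

Cut $(R,1]$ into bands $(\beta',\beta]$, where $\beta=(1+\theta)^{-j}$ and $\beta'=\max\{R,\beta/(1+\theta)\}$.

Fix a band, and let $\mu$ be the total mass of its triples. Lay them along $[0,\mu]$ in decreasing order of price, giving length $q_i$ to triple $i$. This defines step functions $x(u)$ and $y(u)$. Put

$$s(u)=R/x(u),\qquad\xi(u)=y(u)-s(u)>0.$$

The function $s$ is nondecreasing and rises by at most $V=R/\beta'-R/\beta$. The band contributes at most $\beta\int\xi$ to the sum we want to bound.

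Let $p=x(u)$ and $S=S(p)$. By (6), $S\le s(u)$, and every $k:[0,u]\to[0,1]$ satisfies

$$a\int ky\le R-pS+a\int\ln\big(1+S(e^k-1)\big).\tag{7}$$

We use two shapes of $k$.

*Constant $k$.* On an interval $[u-\ell,u]$, take $k=\min\{1,p/(a\ell)\}$. The right side of (7) is at most $R-pS+a\ell Sk(1+k)$. This is affine in $S\in[0,s(u)]$, so

$$\int_{u-\ell}^uy\le\max\Big\{\frac R{ak},\ \ell s(u)(1+k)\Big\}\le\ell s(u)+\frac Ra.$$

Now split any interval of length at most $w$ into $M$ equal parts, and apply this to each part. On that interval we get

$$\int\xi\le wV/M+MR/a.\tag{8}$$

*Triangular $k$.* Put

$$\kappa=\frac A{\sqrt a\,(1-R/\beta+\theta)},\qquad w=\frac{2\beta e^\kappa}{a\kappa}.$$

We have $\kappa\le\bar\kappa:=3a^{-3/8}$, which is at most 1 for large $a$. For $u\in[w,\mu]$, take $k(u-v)=\kappa(1-v/w)$ for $0\le v\le w$, and $k=0$ elsewhere. For $S\in[0,1]$, the derivative of the right side of (7) in $S$ is at least

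$$-p+a\int(1-e^{-k})\ge-p+ae^{-\kappa}\kappa w/2=\beta-p\ge0.$$

We may therefore replace $S$ by $s=s(u)$, for which $R-ps=0$. Taylor's theorem gives

$$\ln(1+s(e^k-1))\le sk+\tfrac12s(1-s)e^\kappa k^2.$$

Divide (7) by $a\int k$, and write $\phi(v)=(2/w)(1-v/w)$. This is a probability density on $[0,w]$ with mean $w/3$. We obtain

$$\int_0^w\phi(v)\xi(u-v)\,dv\le\int_0^w\phi(v)\big(s(u)-s(u-v)\big)\,dv+\frac{\kappa e^\kappa}3s(u)(1-s(u)).$$

Suppose that $\mu\ge2w$, and integrate over $u\in[w,\mu]$. The left side becomes at least $\int_w^{\mu-w}\xi$. Also $\int_w^\mu(s(u)-s(u-v))\,du\le vV$. Applying (8) to the two end intervals gives

$$\beta\int_0^\mu\xi\le\Big(\frac13+\frac2M\Big)\beta wV+\frac{\kappa e^\kappa}3\,\mu\beta\,\frac R{\beta'}\Big(1-\frac R\beta\Big)+\frac{2MR\beta}a.\tag{9}$$

If $\mu<2w$, then (9) follows from (8) alone.

*Summing over the bands.* The middle terms of (9) sum to at most $(1+\theta)e^{\bar\kappa}RA/(3\sqrt a)$. For the first terms,

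$$\beta wV\le\frac{2(1+\theta)e^{\bar\kappa}R}{A\sqrt a}(\beta-\beta')\Big(1-\frac R\beta+\theta\Big).$$

Within a band $R/p-R/\beta\le\theta$, so $\sum(\beta-\beta')(1-R/\beta+\theta)\le\psi(R)+2\theta=A^2/2$. Finally, $\sum\beta\le2/\theta$. The total is at most

$$(1+\theta)e^{\bar\kappa}\Big(\frac23+\frac2M\Big)\frac{RA}{\sqrt a}+\frac{4MR}{\theta a}.$$

Since $A\le\sqrt{2\psi(R)}+2a^{-1/16}$, the lemma follows. □

**Lemma 4.** *Fix $R\in(0,1)$ and $\theta>0$. For all small $\zeta>0$ there is a market such that, for all $p\in B$,*

$$U\ge R(1+\zeta),\qquad pS(p)\le R+O(\zeta^2),\qquad I(p)\le\bar I:=(1+\theta)\frac{R\zeta^3}{6\psi(R)}.$$

*Moreover $K=O(1/\zeta)$, $\sigma=O(\zeta)$, $D_x(p)=O(\zeta^2)$, and the ratios in Lemma 1(a) are at most 2. The implied constants depend only on $R$ and $\theta$.*

*Proof.* Fix a large integer $M$. Let $n=\lfloor M\ln(1/R)/\zeta\rfloor$ and $d=\ln(1/R)/n$. Then $\zeta\le Md=(1+o(1))\zeta$ as $\zeta\to0$. The prices are $p_j=Re^{jd}$ for $0\le j\le n$, and we identify each price with its index.

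Let $q(x)$ be proportional to $p_x-R$ for $n/M\le x\le n$, and zero otherwise. On this range,

$$q(x)=(1+o(1))\frac{d\,(p_x-R)}{\psi_M},\qquad\psi_M=\int_{R^{1-1/M}}^1(1-R/p)\,dp.$$

Write $s_j=R/p_j$, and define

$$S_x(p_j)=\begin{cases}s_{x-M}&\text{if }x-M\le j\le x,\\ s_j&\text{otherwise.}\end{cases}$$

These curves are nonincreasing, $U=Re^{Md}$, and $\sigma=O(\zeta)$. The demand at a given price is raised with probability $O(\zeta)$, so $pS(p)\le R+O(\zeta^2)$.

Only prices with $j\ge n/M-M$ are ever affected. For these, $s_j$ stays in a compact subinterval of $(0,1)$. This gives the claims on $D_x(p)$ and on the ratios.

The mean of $\mathrm{kl}(S_x(p)\|s)$ under $q$ is smallest at $s=S(p)$. Hence, for the affected prices,

$$I(p_j)\le\sum_{k=1}^Mq(j+M-k)\,\mathrm{kl}(s_je^{kd}\|s_j)\le(1+o(1))\frac{d\,(p_j-R)}{\psi_M}\sum_{k=1}^M\frac{s_jk^2d^2}{2(1-s_j)}.$$

Since $(p_j-R)s_j/(1-s_j)=R$, this is at most $(1+o(1))R(M+1)^3d^3/(6\psi_M)$. As $\psi_M\to\psi(R)$, a large enough $M$ proves the lemma. □

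**Theorem 3.** *As $\eta\to0$,*

$$C(\eta)=1+\tfrac23\sqrt{2\eta}+o(\sqrt\eta).$$

*As $\varepsilon\to0$, the infimum of the $a$ for which $(1-\varepsilon,a)$ is achievable is $(8/9+o(1))h/\varepsilon^2$. The same holds if (1) is required only against oblivious adversaries.*

*Proof.* Let $\eta=1/a$ and $c\,C(\eta)>1$. Take the market of Lemma 2, and let $R=\max_p(pS(p)+aI(p))<cU$. By the variational formula for relative entropy,

$$\mathrm{kl}(y\|S)\ge ky-\ln(1+S(e^k-1)).$$

Also $S_x(p)\ge S_x(x)$ for $x\ge p$. So the triples $(q(x),x,S_x(x))$ satisfy (6). Lemma 3 and $\psi\le1$ give

$$1/c<U/R\le1+\tfrac23\sqrt{2\eta}+o(\sqrt\eta).$$

Letting $1/c$ increase to $C(\eta)$ proves the upper bound on $C$. By Theorem 2, some $a=(8/9+o(1))/\varepsilon^2$ is achievable with $c=1-\varepsilon$.

For the converse, fix $\theta>0$ and $R>0$ with $\psi(R)\ge1-\theta$. Use Lemma 4 with $\zeta=3\varepsilon/2$. Then

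$$(1-\varepsilon)U-pS(p)\ge R\varepsilon/2-O(\varepsilon^2).$$

Let $H=(\ln N)/(1+2\theta)$, and run the planted game for exactly $\lfloor H/\bar I\rfloor$ trials. Let $N\to\infty$. By Lemma 1, guarantee (1) against oblivious adversaries requires

$$a\ge\frac{R\varepsilon/2-O(\varepsilon^2)}{(1+2\theta)\bar I}\ge\frac{(1-\theta)(1-O(\varepsilon))}{(1+\theta)(1+2\theta)}\cdot\frac8{9\varepsilon^2}.$$

Since $\theta$ is arbitrary, this proves the claims about $a$. The lower bound on $C(\eta)$ follows because $(1/C(\eta),1/\eta)$ is achievable. □

Now let $T$ be fixed and known. The *minimax regret* is $\inf_A\sup\max_iE[G_{i,T}-G_{A,T}]$, where the supremum is over adversaries.

The function $R^2\psi(R)$ attains its maximum $\Psi$ at the unique root $R_0=0.4664\ldots$ in $(0,1)$ of $2(1-R)+3R\ln R=0$. Put

$$\gamma=(6\Psi)^{1/3}=\big(2R_0^2(1-R_0)\big)^{1/3}=0.6146\ldots$$

**Theorem 4.** *Let $T\to\infty$, and suppose that $\Lambda=\ln(N/T^{1/3})$ satisfies $\Lambda/\ln\ln T\to\infty$ and $\Lambda/T\to0$. Against either oblivious or adaptive adversaries, the minimax regret is*

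$$(\gamma+o(1))\,h\,T^{2/3}\Lambda^{1/3}.$$

*Proof. Lower bound.* Fix $\theta>0$ and put $H=\Lambda/(1+2\theta)$. Use Lemma 4 with $R=R_0$, choosing $\zeta$ so that $\bar I=H/T$. Then $\zeta\to0$. Run the planted game for exactly $T$ trials.

Conditions (a), (b) and (d) of Lemma 1 hold, with both $Q$ and $K$ of order $O(1/\zeta)=O(T^{1/3})$. Condition (c) holds because $\theta H\ge\ln\ln T+O(1)$ for large $T$. So an oblivious adversary forces regret at least

$$(1-o(1))R_0\zeta T=(1-o(1))\Big(\frac{6\Psi T^2\Lambda}{(1+\theta)(1+2\theta)}\Big)^{1/3}.$$

Let $\theta\to0$.

*Upper bound.* We use a variant of the aggregating strategy that also learns from refusals and treats large weights differently. Put

$$a=(2\Psi/9)^{1/3}(T/\Lambda)^{2/3},\qquad\delta=\min\{1,\Lambda/T^{1/3}\}.$$

Then $a\to\infty$, $\delta\sqrt a\to\infty$, and $N\delta\ge1$ for large $T$.

Let $f(v)=v\ln v$ on $[0,\delta]$. Extend it with a continuous derivative by setting $f''(v)=\delta/v^2$ for $v>\delta$. Define

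$$d(w,v)=f(w)-f(v)-f'(v)(w-v),\qquad D(\boldsymbol w,\boldsymbol v)=\sum_id(w_i,v_i)\ge0.$$

The auction keeps a positive probability vector $\boldsymbol v$, initially uniform. Let $\boldsymbol e_i$ be the $i$th unit vector. Since $f(1)\le f'(1)\le\ln\delta+2$, initially

$$D(\boldsymbol e_i,\boldsymbol v)=f(1)+\ln N\le\Lambda+\ln\Lambda+2.\tag{10}$$

Given the advice $x_1,\ldots,x_N$, a *move* consists of an advised price $p$ and two positive probability vectors $\boldsymbol v^0,\boldsymbol v^1$. After the answer $\omega=\mathbf 1[p\le m]$, the auction adopts $\boldsymbol v^\omega$. The *cost* of the move on a pair $(i,m)$ is

$$x_i\mathbf 1[x_i\le m]-p\,\omega+a\big(D(\boldsymbol e_i,\boldsymbol v^\omega)-D(\boldsymbol e_i,\boldsymbol v)\big).$$

We claim that some random move has expected cost at most

$$g=a^{-1/2}\big(\tfrac23\sqrt{2\Psi}+o(1)\big)$$

on every pair, uniformly in $\boldsymbol v$ and the advice. Given the claim, we sum over the trials and use (10). The regret is then at most

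$$Tg+a(\Lambda+\ln\Lambda+2)=(3+o(1))a\Lambda=(\gamma+o(1))T^{2/3}\Lambda^{1/3}.$$

It remains to prove the claim. Only the position of $m$ among the advised prices matters, so there are finitely many pairs to consider. By the minimax theorem, it suffices to find a good move against each distribution of $(i,m)$.

Fix such a distribution. Let $\boldsymbol q$ be the law of $i$, and put $S(p)=\Pr[m\ge p]$ and $y_i=\Pr[m\ge x_i\mid i]$. Let $\boldsymbol q^\omega$ be the posterior law of $i$ after the answer to price $p$. Define

$$\mathcal I_i(p)=E[d(q_i^\omega,q_i)],\qquad R=\max_p\Big(pS(p)+a\sum_i\mathcal I_i(p)\Big),$$

where $p$ ranges over the advised prices and indices with $q_i=0$ are omitted.

Post a maximizing price, and let $\boldsymbol v^\omega$ tend to $\boldsymbol q^\omega$. The difference $D(\boldsymbol w,\boldsymbol v^\omega)-D(\boldsymbol w,\boldsymbol v)$ is affine in $\boldsymbol w$. So the expected change in $D$ tends to

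$$-E[D(\boldsymbol q^\omega,\boldsymbol v)]=-\sum_i\mathcal I_i(p)-D(\boldsymbol q,\boldsymbol v).$$

Up to an arbitrarily small error, the expected cost is thus at most $\sum_iq_i(x_iy_i-R)$. We split this sum in two.

*Experts with $q_i\le\delta/e$.* For $j\le1$, the tangent to $f$ at $q_ie^j\le\delta$ gives

$$d(w,q_i)\ge jw-q_i(e^j-1).$$

For $k\in[0,1]$, take $j=k\omega-\ln(1+S(p)(e^k-1))$, so that $E[e^j]=1$. For every $p\le x_i$ this gives

$$\mathcal I_i(p)\ge q_i\big[ky_i-\ln(1+S(p)(e^k-1))\big].$$

These experts therefore satisfy (6). They contribute nothing positive if $R\ge1$. Otherwise, by Lemma 3, they contribute at most $a^{-1/2}(\frac23\sqrt{2\Psi}+o(1))$.

*Experts with $q_i>\delta/e$.* Let $\varphi=f''(2q_i)$, so that $\varphi q_i^2\ge\delta/6$. For $|\lambda|\le\varphi q_i$ and $w\ge0$,

$$d(w,q_i)\ge\lambda(w-q_i)-\lambda^2/(2\varphi).$$

Indeed, $f''\ge\varphi$ on $(0,2q_i]$, and beyond $2q_i$ the left side has slope at least $\varphi q_i$.

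Take $p=x_i$, $k=(y_i-S(p))_+$ and $\lambda=\varphi q_ik(\omega-S(p))$. Since $E[(q_i^\omega-q_i)(\omega-S(p))]=q_i(y_i-S(p))$, we get

$$\mathcal I_i(x_i)\ge\tfrac78\varphi q_i^2k^2\ge\delta k^2/8.$$

By the definition of $R$,

$$x_iy_i-R\le k-a\delta k^2/8\le2/(a\delta).$$

These experts together contribute at most $2/(a\delta)=o(a^{-1/2})$. This proves the claim. □

## 6 Comparisons of the Performance Bounds

The following bounds make (2) easy to use at any scale.

**Theorem 5.** *If $\eta\le1$, then $C(\eta)\le1+2\sqrt\eta$. If $\eta\ge1$, then $\ln\eta\le C(\eta)\le\ln\eta+e$.*

*Proof.* Taking $k=1/s$ on $[0,s]$ shows that $\ln(1+P_z(s))\le1/s$. For $s\ge w$, taking $k=1/w$ on $[s-w,s]$ shows that $P_z(s)\le(e^{1/w}-1)\int_{s-w}^sz$. Hence, for every $w>0$,

$$C(\eta)\le\int_0^w\min\{\eta,1/s\}\,ds+w(e^{1/w}-1).$$

The choices $w=\eta^{-1/2}$ and $w=1$ give the two upper bounds.

For the lower bound, let $z$ be the indicator of $(0,1]$. For $s\le1$, Jensen's inequality gives $P_z(s)=s(e^{1/s}-1)$. So the integrand of (2) is at least $\min\{\eta,1/s\}+\ln s$, whose integral over $(0,1]$ is $\ln\eta$. □

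For $N\ge3$ arbitrary experts, the choice $a=h/\ln N$ thus gives competitive ratio at most $\ln\ln N+e$, with additive loss only $h$.

For the fixed-price benchmark with values in $[l,h]$, take as experts the prices $l(1+\varepsilon)^j\le h$, where $0<\varepsilon\le1$. The best of them earns at least $\mathrm{OPT}/(1+\varepsilon)$. With $a=h/\varepsilon^2$, Theorems 2 and 5 give, for every fixed sequence of values,

$$E[G_{\mathrm{AAP},T}]\ge(1-3\varepsilon)\,\mathrm{OPT}-\frac h{\varepsilon^2}\ln\big(1+\log_{1+\varepsilon}(h/l)\big).$$

This has the $h\log\log h$ dependence of [3] and, up to a factor $\log(1/\varepsilon)$, the $\varepsilon^{-2}$ dependence of [4].

For a known horizon, rounding the advice to $K$ equally spaced prices and running Exp4 gives regret at most $h(T/K+\sqrt{2TK\ln N})$ [1,5]. The best $K$ yields about $2.38\,hT^{2/3}(\ln N)^{1/3}$. In the range of Theorem 4, the true constant is $0.6146\ldots$ and the true logarithm is $\ln(N/T^{1/3})$. The auction in that theorem comes from a minimax argument, and we make no claim about its running time.

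Two questions remain open here. Our lower bounds do not give the sharp constant when the experts are fixed prices. Also, the adversary of Theorem 2 chooses its closing time adaptively. Theorem 3 shows that this makes no difference to first order as $c\to1$, but we have not determined the whole curve for oblivious adversaries.
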